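# Nonparametric Learning of Linear Complementarity Systems in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm for learning linear complementarity systems. The label of an input $x$ is $y=Bu+Dx+e$, where the hidden vector $u\in\mathbb R^k$ solves $0\le u\perp Fu-Ax-c\ge0$. All parameters are unknown, $F$ is a P-matrix, and $B$ has full column rank. Such a map can have $2^k$ affine pieces. The class includes contact models, ReLU equilibrium networks, and quadratic programs with an unknown objective and unknown linearly independent constraints. Under Gaussian inputs, our algorithm runs in time polynomial in the dimensions, the condition numbers and the inverse error, provided that $A$ has full row rank. If $c$ is slightly perturbed, then $A$ may be arbitrary and the inputs may also follow any log-concave product law. The algorithm tolerates label noise. It learns the quadratic relations that hold between inputs and outputs, and predicts by following them from one stored example to the test point. We also recover the system exactly under any input density that excites every pair of units.

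## 1 Introduction

Many models define their output as an equilibrium. Contact forces are nonnegative and vanish when bodies separate. Lagrange multipliers are nonnegative and vanish when constraints are slack. The neurons of an equilibrium network feed back into one another until they settle (Winston & Kolter, 2020; El Ghaoui et al., 2021). A common form for these models is the *linear complementarity system* (LCS)

$$
v=Fu-Ax-c,\qquad u,v\ge0,\qquad u_jv_j=0\ \ (j\in[k]),\qquad f(x)=Bu+Dx+e. \tag{1}
$$

In control, $x$ is the current state and action, and $f(x)$ is the next state.

Can $f$ be learned in polynomial time from examples $(x,f(x))$? Jin et al. (2022) study this task using gradient descent on a nonconvex loss. To our knowledge no polynomial-time guarantee is known, even for Gaussian inputs, exact labels and well-conditioned positive definite $F$. There are two obstacles. The pieces cannot be fitted one at a time, because a polynomial sample may never visit the same piece twice. The units cannot be fitted layer by layer, because feedback leaves no first layer.

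We start from an idea of Wang, He, Lyu & Cohen (2022). To learn a two-layer residual unit, they apply an inverse of the output matrix to the label. This turns the hidden activations into nonnegative linear functions of the example, and they learn the constraints that examples satisfy instead of fitting the forward map. Their two layers use two nonnegative slack vectors, which correspond to $u$ and $v$ in (1).

The same inversion works in the presence of feedback. We multiply the two slacks to obtain constraints that can be learned by linear algebra. These constraints have up to $2^k$ solutions over each input, and nonnegativity tells us which one to follow.

### 1.1 Related Work

**Piecewise affine systems.** Least-error piecewise affine regression is NP-hard, and the exact algorithm of Lauer (2015) is exponential in the dimension and the number of pieces. Vidal et al. (2003) fit a polynomial that vanishes on the data and read the pieces from its derivatives. Its degree is the number of pieces. Block et al. (2023) obtain prediction guarantees under smoothed inputs, but they use an optimization oracle and their bounds grow with the number of pieces. For (1), that number can be $2^k$.

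**Unknown constraints.** Jabbari et al. (2016) predict solutions of linear programs with a known objective and unknown constraints, at a cost proportional to the number of edges of the polytope. Their model is adversarial and is not comparable with ours.

**Neural networks.** When $F=I$, (1) is a two-layer ReLU network. With full-rank $A,B$ and no offsets, Ge et al. (2019) and Bakshi et al. (2019) learn it under symmetric and Gaussian inputs, respectively. Wang et al. (2022) allow general inputs, given a skip connection and nonnegative first-layer weights. None of these results allows coupled units. Some assumption on $B$ appears necessary: with scalar outputs and inverse-polynomial noise, two-layer networks are cryptographically hard to learn under Gaussian inputs (Song et al., 2021).

**Borrowed tools.** Our warm-up uses linearization and simultaneous diagonalization, as do Ge et al. (2019). Our residual is a polarized form of the regularized Christoffel–Darboux polynomial. Marx et al. (2021) recover functions by minimizing that polynomial over the output, which in our setting cannot separate the $2^k$ solutions. Our path following is modeled on complementary pivoting (Lemke, 1965) and predictor–corrector continuation (Allgower & Georg, 1990). Paths whose every point is a typical random instance were used by Beltrán & Pardo (2011). These path-following methods are given the equations, whereas ours never identifies them.

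### 1.2 Main Results

Let $K$ bound the dimensions, norms and condition numbers of (1). Theorem 6.1 and Corollary 6.2 give a predictor $\hat f$ with

$$\Pr_x\big[\|\hat f(x)-f(x)\|>\varepsilon\big]\le\varepsilon$$

using $\operatorname{poly}(K,1/\sigma,1/\varepsilon)$ examples and operations, in either of two cases.

- **Worst-case systems.** The input is Gaussian with unknown mean and covariance $\Sigma$, and $A\Sigma A^\top\succeq\sigma^2I$.
- **Smoothed offsets.** The input is Gaussian or has independent log-concave coordinates, and $c$ is randomly perturbed at scale $\sigma$. Here $A$ is arbitrary, so $k$ may far exceed the input dimension.

Neither case needs a lower bound on the probability of any piece or activation pattern. The matrix $F$ need not be symmetric, definite or acyclic. The result allows inverse-polynomial adversarial label noise. It also allows independent noise of polynomial size and unknown law, if one input is measured repeatedly.

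**Roadmap:** Section 2 states the conditions. Section 3 gives exact recovery under pairwise excitation and explains why that method does not suffice in general. Section 4 learns the constraints, and Section 5 shows how to follow them. Section 6 combines the two. The appendices contain the remaining proofs.

## 2 Preliminaries

**Notation.** Norms are Euclidean or spectral. Let $x\in\mathbb R^d$, $y\in\mathbb R^m$ and $N=1+d+m$. We write vectors in $\mathbb R^N$ as $z=(z_0,x,y)$ and put $z(x)=(1,x,f(x))$. A *lift* of $x$ is any vector $(1,x,y)$. A vector $(0,0,y)$ is *vertical*. The input law is $\mu$.

**Models, Assumptions and Conditions.** A P-matrix is a matrix whose principal minors are all positive. Its complementarity problem has exactly one solution for every right-hand side (Cottle et al., 1992, Theorem 3.3.7), so $f$ is well defined. Two examples are as follows.

- The equilibrium network $u=(Wu+Ax+c)^+$ is (1) with $F=I-W$.
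- Suppose $f(x)$ minimizes $\frac12y^\top Hy-y^\top(Px+p)$ subject to $Gy\le Ex+b$, where $H\succ0$ and $G$ has full row rank. The optimality conditions are (1), with $F=GH^{-1}G^\top$ and $B=-H^{-1}G^\top$.

The *margin* of unit $j$ at $x$ is $g_j(x)=u_j+v_j$. It vanishes when the unit switches. The learner knows a number $K\ge2$ for which the following conditions hold.

**Condition 2.1 (conditioning).** $F$ is a P-matrix and $B$ has full column rank. The numbers $d$, $m$ and $(\mathbb E\|x\|^8)^{1/8}$ are at most $K$. So are the norms of $F,A,c,B,B^\dagger,D,e$ and of every $F_{SS}^{-1}$, $S\subseteq[k]$.

The last bound holds, for example, if $F+F^\top\succeq(2/K)I$.

**Condition 2.2 (bridge).** There is a known polynomial-time map from triples $(x^a,x^b,x)$ to polygonal paths from $x^a$ to $x$, with a fixed number of edges that is at most $K$. If the three points are independent draws from $\mu$, then the point at any fixed fraction of any fixed edge has law at most $K\mu$.

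**Condition 2.3 (separate switching).** For every $J\subseteq[k]$ with $|J|\in\{1,2\}$ and every $s>0$,
$$\Pr_x\Big[\max_{j\in J}g_j(x)\le s\Big]\le Ks^{|J|-1/2}.$$

Appendix E verifies Conditions 2.2 and 2.3 in both cases of Section 1.2.

**Inverting the output layer.** Let $C=B^\dagger$ and define linear maps on $\mathbb R^N$ by

$$
u(z)=C(y-Dx-ez_0),\quad v(z)=Fu(z)-Ax-cz_0,\quad w(z)=(I-BC)(y-Dx-ez_0).
$$

A lift $z$ of $x$ equals $z(x)$ exactly when

$$
w(z)=0,\qquad u_j(z)v_j(z)=0\ \ (j\in[k]),\qquad u(z),v(z)\ge0. \tag{2}
$$

A *mode* is a set $S\subseteq[k]$ of active units. Put $(p_j^S,n_j^S)=(u_j,v_j)$ for $j\in S$, and $(p_j^S,n_j^S)=(v_j,u_j)$ otherwise. Define
$$\mathbb L_S=\{z:n^S(z)=0,\ w(z)=0\}.$$
Every $x$ has a unique lift $z^S(x)$ in $\mathbb L_S$, given by $u_S=F_{SS}^{-1}(Ax+c)_S$. This lift equals $z(x)$ precisely on the closed convex polyhedron where $p^S(z^S(x))\ge0$.

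**Lemma 2.1 (vertical control).** For every mode $S$ and vertical $\Delta$,
$$\|\Delta\|\le3K^3\|n^S(\Delta)\|+\|w(\Delta)\|.$$

*Proof.* Evaluate all maps at $\Delta$. Then $v=Fu$, so $u_{S^c}=n^S_{S^c}$ and $u_S=F_{SS}^{-1}(n^S_S-F_{SS^c}u_{S^c})$. Hence $\|u\|\le3K^2\|n^S\|$. The output part of $\Delta$ is $Bu+w$. ∎

The solution $u$ is $K$-Lipschitz in $Ax+c$. Indeed, any segment is covered by finitely many closed intervals, on each of which $u$ is given by some $F_{SS}^{-1}$. The same holds with any principal submatrix in place of $F$. Consequently $g_j(x)$ is $3K^3$-Lipschitz in $x$. So is each affine function $p_j^S(z^S(x))$.

## 3 Warm-Up: Exact Recovery under Pairwise Excitation

The products $u_jv_j$ are quadratic forms that vanish on every example. If the data satisfy no other quadratic relations, we can separate these products. A two-dimensional version of the feasibility program of Wang et al. then finds their factors.

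**Theorem 3.1 (exact recovery).** Let $F$ be a P-matrix with $k\ge2$, let $B$ have full column rank and $A$ full row rank, and let $\mu$ have a density. Suppose that for all $i\ne j$, $\phi\in\{u_i,v_i\}$ and $\psi\in\{u_j,v_j\}$,
$$\Pr[\phi>0,\ \psi>0]\ge\alpha.$$
Given $n\ge(2N^2+8\log(1/\varepsilon))/\alpha$ noiseless examples, with probability at least $1-\varepsilon$ one can compute an LCS whose output is $f(x)$ for every $x\in\mathbb R^d$. This takes polynomially many exact arithmetic operations and one generalized eigenvalue computation.

This theorem needs none of Conditions 2.1–2.3, but its excitation hypothesis fails in simple cases. Take standard Gaussian $x$ and
$$u_1=(x_1-1)^+,\qquad u_2=(-x_1-1+x_2/K)^+.$$
Both units are active with probability at most $e^{-2K^2}$, so in a polynomial sample $u_1u_2$ looks like a true constraint. Moreover, when $k>d+1$ the forms $u_j,v_j$ are linearly dependent. The next two sections avoid both difficulties by never separating the true relations from the spurious ones.

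## 4 Nonparametric Learning: The Constraints

### 4.1 Objective Design

Let $M=\mathbb E[\operatorname{vec}(zz^\top)\operatorname{vec}(zz^\top)^\top]$, where $z=z(x)$. Fix a small $\eta>0$ and a symmetric estimate $\hat M$ with

$$\|\hat M-M\|\le\eta^2. \tag{3}$$

Define a symmetric bilinear map and its norm, the *residual*, by

$$
\mathcal B(a,b)=\eta\,(\hat M+2\eta^2I)^{-1/2}\operatorname{vec}\!\Big(\frac{ab^\top+ba^\top}{2}\Big),\qquad R(a,b)=\|\mathcal B(a,b)\|.
$$

Minimizing $R$ over an affine set in one argument is a least-squares problem.

### 4.2 Landscape

The residual controls every true constraint, and it is small on typical examples.

**Lemma 4.1 (residual).** Under (3), the following hold.

a) $R(a,b)\le\|a\|\|b\|$.

b) If linear forms $\phi,\psi$ satisfy $\phi(z(x))\psi(z(x))=0$ almost surely, then for all $a,b$,
$$|\phi(a)\psi(b)+\phi(b)\psi(a)|\le4\|\phi\|\|\psi\|R(a,b).$$

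c) Let $R_0(z)=\eta\|(M+\eta^2I)^{-1/2}\operatorname{vec}(zz^\top)\|$. Then $R(z,z)\le R_0(z)$ and $\mathbb E R_0(z(x))^2\le N^2\eta^2$.

Part b) applies to the pairs $(u_j,v_j)$ and $(z_0,w_l)$. The function $R_0$ does not depend on the sample.

## 5 Nonparametric Learning: The Branch

Suppose that we know $z(x)$ at one point and move $x$ along a segment. Until a unit switches, the solution follows a line in some $\mathbb L_S$, and linearizing the constraints finds that line.

When $p_j^S$ reaches zero, the equation $u_jv_j=0$ permits two continuations. Going straight makes $p_j^S$ negative, so **the true solution always turns**. We can detect the crossing without knowing $j$, because the linearized constraints acquire a vertical null direction there.

Put $\tau=\eta^{2/3}$.

> **Algorithm 1: Advance one step.**
>
> **Input:** a lift $\hat z$ of the current input, and the next input $x'$.
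>
> 1. *Go straight.* Let $a$ minimize $R(\hat z,a)$ over lifts of $x'$.
> 2. *Look for a crossing.* Minimize $R((1-\theta)\hat z+\theta a,\Delta)$ over $\theta\in[0,1]\cap\tau\mathbb Z$ and vertical unit vectors $\Delta$.
> 3. *Turn.* If this minimum exceeds $\sqrt\tau$, set $b=a$. Otherwise let $\rho\in\mathbb R$ minimize $R(2a+\rho\Delta,\Delta)$, and set $b=a+\rho\Delta$.
> 4. *Correct.* Return the lift $z'$ of $x'$ that minimizes $R(b,2z'-b)$.

Line 2 takes $O(1/\tau)$ singular value computations. The other lines are least-squares problems. Line 4 is a Newton step, which prevents errors from accumulating.

Divide each edge of the bridge into $T_0$ equal steps. This gives grid points $x_0=x^a,\dots,x_T=x$ with $T\le KT_0$. Write $x_t(\theta)=(1-\theta)x_t+\theta x_{t+1}$.

**Definition 5.1 (good path).** Given $r,T_0,\Lambda$ and $\gamma\le\delta:=6K^3r/T_0$, a path is *good* if:

- **(G1)** its vertices have norm at most $r$;
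- **(G2)** at each grid point, at most one unit has margin at most $2\delta$;
- **(G3)** at each grid point, every margin exceeds $\gamma$;
- **(G4)** $\int_0^1R_0(z(x_t(\theta)))^2\,d\theta\le\Lambda\eta^2$ for every step $t$.

**Lemma 5.1 (most paths are good).** Let $\varepsilon\in(0,1/2]$. Under Conditions 2.1–2.3, one can choose $r,T_0,1/\gamma,\Lambda\le(K/\varepsilon)^{O(1)}$, independently of $\eta$, so that the bridge is good with probability at least $1-\varepsilon^2/2$.

**Lemma 5.2 (one step).** Fix these parameters, and let $\eta=(\varepsilon/K)^{C_1}$ for a sufficiently large absolute constant $C_1$. Assume (3) and a good path. If $\hat z$ is a lift of $x_t$ within $\tau$ of $z(x_t)$, then Algorithm 1 with $x'=x_{t+1}$ returns a lift within $\tau$ of $z(x_{t+1})$.

## 6 Full Algorithm and Analysis

> **Algorithm 2: Learn an LCS.**
>
> **Training:** Estimate $\hat M$ from $n$ examples. Store two of the inputs, $x^a$ and $x^b$, and an estimate of $f(x^a)$.
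>
> **Prediction at $x$:** Form the bridge for $(x^a,x^b,x)$. Start from the stored lift of $x^a$ and apply Algorithm 1 along the grid. Return the output part of the last lift.

**Theorem 6.1 (polynomial-time learning).** There is an absolute constant $C_0$ with the following property. Assume Conditions 2.1–2.3, let $\varepsilon\in(0,1/2]$, and take $n=\lceil(K/\varepsilon)^{C_0}\rceil$ independent inputs. Assume either of these noise models:

a) each label has an arbitrary error of norm at most $1/n$;

b) the label errors $\xi$ are i.i.d. with unknown law, independent of the inputs, with $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^8\le K^8$, and the single input $x^a$ is measured $n$ more times.

Then, with probability at least $1-\varepsilon$, the predictor of Algorithm 2 satisfies
$$\Pr_{x\sim\mu}\big[\|\hat f(x)-f(x)\|>\varepsilon\big]\le\varepsilon.$$
Training and each prediction take $\operatorname{poly}(K/\varepsilon)$ arithmetic operations.

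**Corollary 6.2 (explicit input models).** Assume Condition 2.1 and let $\sigma\in(0,1]$. Theorem 6.1 applies, with $K$ replaced by $\operatorname{poly}(K,1/\sigma,1/\varepsilon)$, in each of the following cases:

a) $\mu$ is an unknown Gaussian law with covariance $\Sigma$, and $A\Sigma A^\top\succeq\sigma^2I$;

b) $\mu$ is an unknown Gaussian law or an unknown product of log-concave densities on $\mathbb R$, and $c$ has been perturbed once by a uniform vector in $[-\sigma/2,\sigma/2]^k$.

In case b), this holds with probability at least $1-\varepsilon$ over the perturbation.

## 7 Conclusion

Inverting the output layer exposes the hidden variables of an equilibrium model, just as it does for a residual unit. Fourth moments then determine a set that contains the graph of the model. One labeled point, together with nonnegativity, selects the graph within that set. This gives a polynomial-time learner despite feedback and exponentially many pieces.

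**Limitations and Future Work.** We do not obtain a distribution-free learner: Theorem 3.1 needs pairwise excitation, and Theorem 6.1 needs a bridge and separate switching. The predictor of Theorem 6.1 is not itself an LCS. The rank assumption on $B$ excludes quadratic programs with more constraints than variables. Our polynomial exponents are large, and we report no experiments.

# Appendices

- Appendix A proves exact recovery (Theorem 3.1).
- Appendix B proves the residual bounds and the good-path estimate (Lemmas 4.1 and 5.1).
- Appendix C analyzes one step (Lemma 5.2).
- Appendix D proves the main theorem (Theorem 6.1).
- Appendix E verifies the input conditions (Corollary 6.2).

## A Exact Recovery

**The vanishing quadratic forms.** Let $\mathbb V=\{z:w(z)=0\}$. The functions $(z_0,x,u)$ are coordinates on $\mathbb V$. Since $A$ has full row rank, so are $(z_0,\Pi_{\ker A}x,u,v)$. In the latter coordinates each $\mathbb L_S$ is a coordinate subspace.

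Let $\mathcal Q=\operatorname{span}\{u_jv_j\}$. A quadratic form $Q\notin\mathcal Q$ on $\mathbb V$ contains a monomial other than the $u_jv_j$. With probability at least $\alpha$, every factor of this monomial that is a coordinate of $u$ or $v$ is positive at $z(x)$.

For any mode $S$ that occurs on this event, the monomial survives restriction to $\mathbb L_S$. Hence $Q(z^S(x))$ is a nonzero polynomial in $x$, and its zero set has probability zero. It follows that $\Pr[Q(z(x))\ne0]\ge\alpha$.

Consider the space of quadratic forms on $\mathbb V$ that vanish on the examples seen so far. Its dimension starts at no more than $N^2$. Until it equals $\mathcal Q$, each example lowers its dimension with conditional probability at least $\alpha$. By a Chernoff bound, it equals $\mathcal Q$ after $n$ examples, except with probability $e^{-n\alpha/8}\le\varepsilon$.

Assume this event. The space $\mathcal Q$ contains no square of a nonzero linear form. So the examples span $\mathbb V$, and each $u_j$ and each $v_j$ is positive on some example. In particular, we can compute $\mathbb V$ and $\mathcal Q$.

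**Separating the units.** Draw independent Gaussian elements $Q=\sum_ja_ju_jv_j$ and $Q'=\sum_ja_j'u_jv_j$ of $\mathcal Q$. Almost surely the ratios $t_j=a_j'/a_j$ are finite and distinct. Let $U_j=\operatorname{span}\{u_j,v_j\}$.

The matrix of $Q'-tQ$ has rank $2k$ except when $t$ is some $t_j$. At $t=t_j$ its range is $\bigoplus_{i\ne j}U_i$. Intersecting the ranges at all $t_i$ with $i\ne j$ gives $U_j$.

**Finding the factors.** By complementarity and the positivity just noted,
$$\{\phi\in U_j:\phi(z^{(i)})\ge0\text{ for all }i\in[n]\}=\operatorname{cone}\{u_j,v_j\}.$$
Choose generators $\hat u_j,\hat v_j$ of its two extreme rays, in either order. Then $\hat u$ is a positive rescaling of $n^S$ for some mode $S$.

The proof of Lemma 2.1 shows that $(z_0,x,\hat u)$ are coordinates on $\mathbb V$. Expressing $\hat v$ and $y$ in these coordinates gives a system of the form (1). Its solutions are exactly the lifts that satisfy (2), so its output is $f(x)$ for every $x$. ∎

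## B The Residual and Good Paths

### B.1 Proof of Lemma 4.1

Let $P=\hat M+2\eta^2I$. By (3),
$$M+\eta^2I\preceq P\preceq M+3\eta^2I.$$
Part a) follows from $P\succeq\eta^2I$.

For b), let $q=\operatorname{vec}((\phi\psi^\top+\psi\phi^\top)/2)$. The hypothesis gives $q^\top Mq=0$, so $\|P^{1/2}q\|\le\sqrt3\,\eta\|\phi\|\|\psi\|$. By Cauchy–Schwarz,
$$\tfrac12|\phi(a)\psi(b)+\phi(b)\psi(a)|\le\|P^{1/2}q\|\,R(a,b)/\eta .$$
This proves b), since $2\sqrt3<4$.

For c), the first inequality follows from $P\succeq M+\eta^2I$. Finally,
$$\mathbb ER_0(z(x))^2=\eta^2\operatorname{tr}\big((M+\eta^2I)^{-1}M\big)\le N^2\eta^2.\qquad∎$$

### B.2 Proof of Lemma 5.1

Every fixed point of the bridge has law at most $K\mu$. Union bounds therefore give the following failure probabilities.

| Event | Failure probability at most | Reason |
|---|---|---|
| (G1) | $2K^3/r$ | Markov's inequality |
| (G2) | $2Tk^2K^2(2\delta)^{3/2}$ | Condition 2.3 |
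| (G3) | $2TkK^2\gamma^{1/2}$ | Condition 2.3 |
| (G4) | $TKN^2/\Lambda$ | Lemma 4.1 c) and Markov's inequality |

Choose $r$ first. Since $T\le KT_0$ and $\delta=6K^3r/T_0$, the second bound is at most $\operatorname{poly}(K,r)\,T_0^{-1/2}$. Choose $T_0$ next, then $\gamma\le\delta$, and then $\Lambda$. Values polynomial in $K/\varepsilon$ make each bound at most $\varepsilon^2/8$. ∎

## C Analysis of One Step

We write $O^*(\cdot)$ to hide a factor $(K/\varepsilon)^{O(1)}$. Its exponent is absolute, and does not depend on $C_1$ or on the step. For large $C_1$, each $O^*(\eta)$ below is at most $\tau$, and each $O^*(\sqrt\tau)$ is less than $1/2$. We use bilinearity and Lemma 4.1 a) to perturb the arguments of $R$.

### C.1 The geometry of a step

Let $S$ be the mode at $x_t$, and let $\ell(\theta)=z^S(x_t(\theta))$. By (G1), the step has length at most $2r/T_0$. So $g_i(x_t(\theta))$ and $p_i^S(\ell(\theta))$ are $\delta$-Lipschitz in $\theta$. All lifts $z^{S'}(x_t(\theta))$, for any mode $S'$, have norm $O^*(1)$.

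By (G2), there is an index $j$ such that

$$
g_i(x_t(\theta))\ge\delta\quad\text{and}\quad p_i^S(\ell(\theta))\ge\delta\qquad(i\ne j,\ \theta\in[0,1]). \tag{4}
$$

By continuity, only unit $j$ can switch. Let $S'=S\triangle\{j\}$ and $\ell'(\theta)=z^{S'}(x_t(\theta))$. Since the region of each mode is closed and convex, there are two cases.

- **No switch.** The mode at $x_{t+1}$ is $S$. The true path is $\ell$ throughout. By (G3) and linearity, $p_i^S(\ell(\theta))\ge\gamma$ for all $i$ and $\theta$.
- **One switch.** The true path is $\ell$ on $[0,\theta^*]$ and $\ell'$ on $[\theta^*,1]$, and the margin $g_j$ vanishes at $\theta^*$. By (G3), both intervals have length at least $\gamma/\delta$.

### C.2 Lower bounds on the residual

Let $z$ be a lift in $\mathbb L_S$ and let $\Delta$ be vertical. Lemma 4.1 b) gives

$$
|p_i^S(z)\,n_i^S(\Delta)|=O^*(R(z,\Delta))\ \ (i\in[k]),\qquad\|w(\Delta)\|=O^*(R(z,\Delta)). \tag{5}
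$$

Combining this with Lemma 2.1,

$$
\min_ip_i^S(z)\ge\gamma\quad\Longrightarrow\quad\|\Delta\|=O^*(R(z,\Delta)). \tag{6}
$$

These statements hold for every mode. Conclusion (6) remains true if the first argument of $R$ is moved by $O^*(\tau)$, because the extra term $O^*(\tau)\|\Delta\|$ can be absorbed on the left.

### C.3 Upper bounds on the residual

The map $\theta\mapsto\mathcal B(\ell(\theta),\ell(\theta))$ is a vector-valued quadratic polynomial. By (G4) and Lemma 4.1 c), its $L^2$ norm is $O^*(\eta)$ on an interval of length at least $\gamma/\delta$. Rescale that interval and apply equivalence of norms on quadratics to each coordinate. This shows that all three coefficient vectors have norm $O^*(\eta)$. By bilinearity,

$$
R(\ell(\theta),\ell(\theta'))=O^*(\eta)\qquad(\theta,\theta'\in[0,1]). \tag{7}
$$

In the switching case, the same holds for $\ell'$.

In that case the two lines meet at $\theta^*$, so
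$$\ell'(\theta)-\ell(\theta)=\frac{\theta-\theta^*}{1-\theta^*}\,\rho^*\Delta^*$$
for a scalar $\rho^*$ and a vertical unit vector $\Delta^*$. We have $n_j^S(\ell(1))=0$ and $n_j^S(\ell'(1))=g_j(x_{t+1})\ge\gamma$. Therefore both $|\rho^*|$ and $1/|\rho^*|$ are $O^*(1)$.

The map $w$ and the forms $n_i^S$, $i\ne j$, vanish on both lines, and hence on $\Delta^*$. Applying Lemma 2.1 to $S$ and to $S'$ shows that $|u_j(\Delta^*)|$ and $|v_j(\Delta^*)|$ are at least $1/(3K^3)$. By Lemma 4.1 b),

$$
1/R(\Delta^*,\Delta^*)=O^*(1). \tag{8}
$$

Symmetry of $\mathcal B$ gives the polynomial identity
$$\mathcal B(\ell',\ell')-\mathcal B(\ell,\ell)=\frac{\theta-\theta^*}{1-\theta^*}\,\rho^*\,\mathcal B(\ell+\ell',\Delta^*).$$
The left side has coefficients $O^*(\eta)$. Comparing coefficients in powers of $\theta-\theta^*$ shows that $\mathcal B(\ell+\ell',\Delta^*)$ does too. Evaluating it at $\theta^*$ and at $1$ yields

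$$
R(\ell(\theta^*),\Delta^*)=O^*(\eta),\qquad R(2\ell(1)+\rho^*\Delta^*,\Delta^*)=O^*(\eta). \tag{9}
$$

### C.4 Proof of Lemma 5.2

**Line 1.** By (7), $R(\hat z,\ell(1))=O^*(\tau)$. Minimality of $a$ and the triangle inequality give $R(\hat z,a-\ell(1))=O^*(\tau)$. The vector $a-\ell(1)$ is vertical, so (6) at $\ell(0)$ shows that its norm is $O^*(\tau)$. Hence
$$\|(1-\theta)\hat z+\theta a-\ell(\theta)\|=O^*(\tau)\qquad(\theta\in[0,1]).$$

**Lines 2 and 3, no switch.** Statement (6) applies at every $\ell(\theta)$. A minimum of at most $\sqrt\tau$ in line 2 would give $1=\|\Delta\|=O^*(\sqrt\tau)$, which is false. So $b=a$, and $b$ is within $O^*(\tau)$ of $z(x_{t+1})$.

**Lines 2 and 3, one switch.** Take $\Delta^*$ and a grid value within $\tau$ of $\theta^*$. By (9), the minimum in line 2 is $O^*(\tau)\le\sqrt\tau$. So the algorithm turns.

The minimizing pair satisfies $R(\ell(\theta),\Delta)=O^*(\tau)$. By (4) and (5), $w(\Delta)$ and all $n_i^S(\Delta)$ with $i\ne j$ are $O^*(\tau)$. Put $\kappa=n_j^S(\Delta)/n_j^S(\Delta^*)$. Lemma 2.1 gives $\|\Delta-\kappa\Delta^*\|=O^*(\tau)$. Both $\Delta$ and $\Delta^*$ are unit vectors. After negating both $\Delta^*$ and $\rho^*$ if necessary, we therefore have $\|\Delta-\Delta^*\|=O^*(\tau)$.

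By (9), $R(2a+\rho^*\Delta,\Delta)=O^*(\tau)$. Minimality of $\rho$ then gives
$$|\rho-\rho^*|\,R(\Delta,\Delta)=O^*(\tau).$$
By (8), $|\rho-\rho^*|=O^*(\tau)$. So $b$ is within $O^*(\tau)$ of $\ell(1)+\rho^*\Delta^*=z(x_{t+1})$.

**Line 4.** Write $z^*=z(x_{t+1})$. In both cases $b=z^*+h$ with $\|h\|=O^*(\tau)$. Then
$$\mathcal B(b,2z^*-b)=\mathcal B(z^*,z^*)-\mathcal B(h,h).$$
By (7) for $\ell$ or $\ell'$, this has norm $O^*(\eta+\tau^2)=O^*(\eta)$. Minimality of $z'$ gives $R(b,z'-z^*)=O^*(\eta)$. By (G3), statement (6) applies at $z^*$. Thus
$$\|z'-z^*\|=O^*(\eta)\le\tau.\qquad∎$$

## D Proof of Theorem 6.1

Take $\eta$ from Lemma 5.2, with $C_1$ large enough that $\tau\le\varepsilon$. We first show that, with probability at least $1-\varepsilon/2$, (3) holds and the estimate of $f(x^a)$ has error at most $\tau$.

Since $\|z(x)\|\le K^{O(1)}(1+\|x\|)$, we have $\mathbb E\|z(x)\|^8\le K^{O(1)}$. So the noiseless empirical fourth-moment matrix has mean squared Frobenius error at most $K^{O(1)}/n$.

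**Model a).** Use the empirical moments of the noisy examples. Noise changes the term of example $i$ by at most $4(\|z^{(i)}\|+1)^3/n$ in Frobenius norm. Markov's inequality gives (3) for large $C_0$. The stored label has error at most $1/n\le\tau$.

**Model b).** Regard $\xi$ as a vertical vector and put $\tilde z=z+\xi$. By independence, the formal moment series satisfy
$$\mathbb E\exp(t^\top\tilde z)=\mathbb E\exp(t^\top z)\cdot\mathbb E\exp(t^\top\xi)$$
through degree four. The last series has constant term one, so it can be inverted. Each entry of $M$ is therefore a polynomial, with bounded degree and coefficients, in a bounded number of moments of $\tilde z$ and $\xi$ of order at most four.

The examples estimate the moments of $\tilde z$. The mean of the repeated measurements estimates $f(x^a)$, and their central moments estimate those of $\xi$. By Chebyshev's inequality and a union bound, all these errors are at most $K^{O(1)}/\sqrt{n\varepsilon}$ with probability at least $1-\varepsilon/2$. The moments themselves are at most $K^{O(1)}$. Substituting the estimates gives (3) and the required starting accuracy for large $C_0$.

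**Prediction.** Whether the bridge is good depends only on $(x^a,x^b,x)$, and not on $\hat M$ or the noise. Apply Lemma 5.1 and Markov's inequality. With probability at least $1-\varepsilon/2$ over $(x^a,x^b)$, the set of $x$ whose bridge is not good has measure at most $\varepsilon$.

For every other $x$, induction on the steps with Lemma 5.2 gives $\|\hat f(x)-f(x)\|\le\tau\le\varepsilon$.

**Running time.** A prediction solves $O(T/\tau)$ least-squares and singular value problems of polynomial size. It suffices to solve each to additive error $\eta$ in its objective, since such errors are absorbed by the bounds in Appendix C.4. The total cost is $\operatorname{poly}(K/\varepsilon)$. ∎

## E Proof of Corollary 6.2

### E.1 Bridges

**Gaussian inputs.** Consider the circle
$$\{\alpha\in\mathbb R^3:\alpha_1+\alpha_2+\alpha_3=1,\ \|\alpha\|=1\}.$$
Divide its shorter arc from $(1,0,0)$ to $(0,0,1)$ into $d+1$ equal parts, and take the chords. Map this polygon into $\mathbb R^d$ by $\alpha\mapsto\alpha_1x^a+\alpha_2x^b+\alpha_3x$.

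On the chords,
$$1\ge\|\alpha\|^2\ge1-\tfrac23\sin^2\frac{\pi}{3(d+1)}\ge1-(d+1)^{-2}.$$
The image point is Gaussian, with the same mean as $\mu$ and covariance $\|\alpha\|^2\Sigma$. Its density relative to $\mu$ is at most $\|\alpha\|^{-d}\le2$.

**Product inputs.** Move from $x^a$ to $x$ one coordinate at a time. At a fixed point of this path the coordinates are independent, and all but the moving one have their original laws.

Suppose that the moving coordinate has log-concave density $\varphi$ and is at fraction $t\in(0,1)$ of its edge. Its density on the path is
$$\varphi_t(s)=\int\varphi(s-th)\,\varphi(s+(1-t)h)\,dh .$$
Log-concavity gives $\varphi(s-th)^{1-t}\varphi(s+(1-t)h)^t\le\varphi(s)$. Hölder's inequality then gives
$$\varphi_t(s)\le\varphi(s)\int\varphi(s-th)^t\,\varphi(s+(1-t)h)^{1-t}\,dh\le\frac{\varphi(s)}{t^t(1-t)^{1-t}}\le2\varphi(s).$$

So Condition 2.2 holds in both cases.

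### E.2 Separate switching

Suppose that $q=Ax+c$ is distributed as $q^0+\zeta$. Here $\zeta$ is independent of $q^0$ and has independent coordinates, each with density at most $1/\sigma$.

Fix $J$ with $|J|\in\{1,2\}$ and let $I=[k]\setminus J$. Let $\Psi$ be the $K$-Lipschitz solution map of the complementarity problem with matrix $F_{II}$. The solution of (1) satisfies
$$u_I=\Psi(q_I-F_{IJ}u_J),\qquad v_J=F_{JJ}u_J+F_{JI}u_I-q_J.$$
If $g_j\le s$ for all $j\in J$, it follows that
$$\|q_J-F_{JI}\Psi(q_I)\|\le\|v_J\|+(K+K^3)\|u_J\|\le5K^3s.$$
Condition on $q^0$ and $\zeta_I$. The last inequality confines each coordinate of $\zeta_J$ to an interval of length $10K^3s$. Hence

$$
\Pr\Big[\max_{j\in J}g_j\le s\Big]\le K_1s^{|J|},\qquad K_1=(10K^3/\sigma)^2. \tag{10}
$$

In case a), the hypothesis $A\Sigma A^\top\succeq\sigma^2I$ provides such a decomposition, with $\zeta$ Gaussian of covariance $\sigma^2I$. Condition 2.3 follows from (10) for $s\le1$, and it is trivial for $s>1$.

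In case b), take $\zeta$ to be the perturbation of $c$. Then (10) bounds an average over $\zeta$. By Markov's inequality, the bound
$$\Pr_x\Big[\max_{j\in J}g_j(x)\le s\Big]\le K_2s^{|J|-1/2}$$
fails with probability at most $K_1\sqrt s/K_2$ over $\zeta$.

Take $K_2=4k^2K_1/\varepsilon$, and sum over all $J$ and all $s=2^{-i}$ with $i\ge0$. The total failure probability is at most $\varepsilon$. Rounding an arbitrary $s\le1$ up to a power of two gives Condition 2.3 with constant $3K_2$. The perturbation increases $\|c\|$ by at most $\sqrt k$, so Condition 2.1 also holds with the enlarged constant. ∎
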